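# The limits of eigenspace aggregation under arbitrary node failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ nodes reports the $r$ leading eigenvectors of the empirical covariance of $n$ subgaussian samples, and a fraction $\alpha$ of the reports are replaced arbitrarily. Let $r_\star$ be the effective rank and $\kappa$ the normalized inverse eigengap. For $\kappa\sqrt{r_\star/n}\le\alpha\le 1/4$, we show that the best error attainable by any aggregation rule is of order
$$\kappa\sqrt{\frac{r_\star}{mn}}+\frac{\kappa\alpha}{\sqrt n}+\frac{\kappa^2r_\star}{n}.$$
The last term is familiar as an upper bound on the bias of averaging. We prove that no rule can remove it, even if the nodes also send eigenvalues and further eigenvectors. For bounded $\kappa$ and large ambient dimension, it persists with no failures and any polynomial number of nodes.

## 1 Problem overview and background

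A cheap way to run PCA on data spread over many machines is to let each machine solve its own problem and to combine the answers once. The coordinator never sees the data, so it cannot check any answer. Its accuracy is therefore limited both by the nodes that fail and by the information that honest nodes leave out.

This work determines that limit in the model of Charisopoulos and Damle [5]. Node $i\in[m]$ draws $n$ samples with covariance $A\in\mathbb R^{d\times d}$ and transmits the $r$ leading eigenvectors of its empirical covariance. Up to $\alpha m$ nodes transmit arbitrary orthonormal matrices instead. With $\varphi:=\alpha+1/m$, Theorem 4 of [5] recovers the principal eigenspace of $A$ with error
$$\tilde O\Big(\sqrt{\varphi\varrho}+\kappa\sqrt{\frac{rr_\star}{mn}}+\frac{\kappa^4rr_\star}{n}\Big),\qquad \varrho=\kappa\sqrt{\frac{rr_\star}{mn}}+\max\{\kappa^2\sqrt r,\kappa^4\}\frac{r_\star}{n}.\tag{1}$$

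The last term of this error bound accounts for the bias of local eigenvectors, and it does not decay with $m$. Yet a coordinator with many responses learns much more than their mean, and might hope to estimate the bias and subtract it. Our main contribution is a *lower bound that rules this out for every aggregator*.

- **With failures.** We construct two well-conditioned distributions, in dimension $O(r_\star)$, whose eigenspaces are $\Omega(\kappa^2r_\star/n)$ apart. A failing fraction $\kappa\sqrt{r_\star/n}$ makes their responses indistinguishable.
- **Without failures.** For every $K$, we construct two distributions whose eigenspaces are $\Omega(r_\star/n)$ apart and whose honest responses are within $n^{-K}$ in total variation.
- **A matching estimator.** A robust M-estimator attains the rate in the abstract, with no factors of $r$ and no logarithms.

### 1.1 Related work

**Distributed eigenspace estimation.** Second-order terms appear in the guarantees for sign fixing [8], projector averaging [7] and Procrustes fixing [4]. The closest lower bounds concern particular rules. Garber, Shamir and Srebro [8] show that their bound is tight for sign fixing. Fan et al. [7] give a distribution on which projector averaging fails when the local samples are too small. They also show that the bias vanishes under a symmetry condition that Gaussians satisfy. Other work sends eigenvalues and additional eigenvectors [1], adds rounds [20], or debiases within a spiked model [21]. To our knowledge, no lower bound of order $r_\star/n$ was known for arbitrary aggregators.

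**Robust aggregation.** Singh and Vaswani [17] aggregate subspaces through a geometric median. Liu and Weng [13] treat outlier tasks in multi-task PCA. Their bound for aggregating eigenspaces contains the bias term, whereas their minimax lower bound uses Gaussian data and does not. That lower bound contains analogues of our first two terms, which we do not claim as new; see also [3, 19].

**Techniques.** Hiding a small total variation distance behind contamination is the argument of Chen, Gao and Ren [6]. Our first construction uses the resolvent formula for spiked eigenvectors, as in Paul [16]. The second uses the near-orthogonality of high-dimensional noise [9] and classical expansions for functions of sample means [2, 10, 12]. The estimator adapts ideas of Minsker [15] and of Lugosi and Mendelson [14].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb O_{d,r}$ for the $d\times r$ matrices with orthonormal columns. Subspaces are compared by $\operatorname{dist}(U,V)=\|UU^\top-VV^\top\|$, and $\delta_r(A)=\lambda_r(A)-\lambda_{r+1}(A)$. The total variation distance $d_{\rm TV}$ between random variables is that between their laws. The $j$th cumulant tensor is $\operatorname{cum}_j$. Constants $c,C$ and those hidden in $\lesssim,\asymp$ are absolute unless stated otherwise.

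## 2 Optimal aggregation under node failures

Fix a sufficiently large absolute constant $L$.

**Assumption 1 (Subgaussian data).** All samples are i.i.d. copies of a mean-zero $X\in\mathbb R^d$ whose covariance $A\ne0$ satisfies
$$\|\langle X,u\rangle\|_{\psi_2}\le L\sqrt{u^\top Au}\ \text{ for all }u,\qquad \operatorname{tr}A\le r_\star\|A\|,\qquad \|A\|\le\kappa\,\delta_r(A).$$

Let $V\in\mathbb O_{d,r}$ span the principal eigenspace of $A$, and let $A_i$ be the average of $XX^\top$ over the samples of node $i$. By [11] or [18, Exercise 9.2.5], the corresponding average $\hat A$ over $N$ samples satisfies, with probability at least $1-2e^{-x}$,
$$\|\hat A-A\|\lesssim\|A\|\Big(\sqrt{\frac{r_\star+x}{N}}+\frac{r_\star+x}{N}\Big).\tag{2}$$

**Assumption 2 (Responses).** An honest node returns the matrix $V_i$ of the $r$ leading eigenvectors of $A_i$, with signs and ties resolved uniformly at random. An adversary who sees all the data replaces at most $\alpha m$ responses by arbitrary ones of the same format. The coordinator sees only the responses.

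Some convention for the basis is necessary, since a freely chosen basis could encode extra data. Our lower bounds also cover the *$k$-response*, which consists of the $k$ leading eigenvectors of $A_i$ and their eigenvalues.

**Assumption 3 (Parameters).** For a large absolute constant $C_0$,
$$\max\{6r,C_0\}\le r_\star\le d,\qquad \kappa\ge24,\qquad n\ge C_0\kappa^2r_\star,\qquad \alpha\le1/4.$$

The *minimax error* $\mathfrak M$ is the infimum of all $t$ for which some aggregator $\bar V\in\mathbb O_{d,r}$ achieves $\operatorname{dist}(\bar V,V)\le t$ with probability at least $2/3$, for every admissible distribution and adversary. Aggregators may be randomized, may know all the parameters, and have unlimited computing time.

**Theorem 1.** *Let Assumptions 1–3 hold. If $\alpha\ge\kappa\sqrt{r_\star/n}$, then*
$$\mathfrak M\asymp\underbrace{\kappa\sqrt{\frac{r_\star}{mn}}}_{E_{\sf oracle}}+\underbrace{\frac{\kappa\alpha}{\sqrt n}}_{E_{\sf robust}}+\underbrace{\frac{\kappa^2r_\star}{n}}_{E_{\sf high}}.$$
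*For smaller $\alpha$, the upper bound is unchanged, and the lower bound holds with $\min\{E_{\sf high},\alpha^2\}$ in place of $E_{\sf high}$. The lower bounds also hold for $k$-responses, for every $r\le k\le r_\star/6$.*

The first two terms would be present even if nodes sent raw data. The third is the cost of summarizing the data spectrally. For fixed $\alpha>0$ and $m\to\infty$, it exceeds the Gaussian lower bounds by a factor of order $\kappa r_\star/\sqrt n$, which can be as large as order $\sqrt{r_\star}$. In particular, when $n\asymp\kappa^2r_\star$, no number of nodes drives the error below a constant.

The proof has three ingredients: a reduction to rank one, a hard pair of distributions, and an estimator. The longer arguments are in the appendix.

### 2.1 Reduction to a single eigenvector

**Lemma 1 (Two-point bound; cf. [6]).** *Suppose two admissible distributions have eigenspaces $V,V'$, and the laws $\mu,\mu'$ of an honest response satisfy $d_{\rm TV}(\mu,\mu')\le\varphi/20$. Then $\mathfrak M\ge\operatorname{dist}(V,V')/2$.*

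*Proof.* It suffices to bring the joint laws of the $m$ responses within $1/5$ of each other. Disjoint events then cannot have probability $2/3$ under the respective laws. If $\alpha<1/m$, this already holds without corruption.

Otherwise $d_{\rm TV}(\mu,\mu')\le\eta:=\alpha/10$. Add the same multiple of $\mu$ to $\frac{1-\eta}{\eta}(\mu'-\mu)_+$ and to $\frac{1-\eta}{\eta}(\mu-\mu')_+$ to obtain probability laws $Q,Q'$. Then
$$(1-\eta)\mu+\eta Q=(1-\eta)\mu'+\eta Q'.$$
The adversary marks each node independently with probability $\eta$ and draws the marked responses from $Q$ or $Q'$. It does nothing if more than $\alpha m$ nodes are marked, which has probability at most $1/10$. ∎

For $\delta\in(0,1/2]$, a *$\delta$-core* is a distribution with the following properties.

- A sample equals zero with probability $1/3$. We call such samples *idle*.
- The non-idle samples have mean zero and are subgaussian in the sense of Assumption 1, with an absolute constant.
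- The covariance has $1+3\delta/4\le\lambda_1\le2$ and $\lambda_2\le1$.

Given $n$ samples from a core, let $(\hat\lambda,\hat v)$ be the leading empirical eigenpair and $N_0$ the number of idle samples.

**Lemma 2 (Padding).** *Let Assumption 3 hold, with $r\le k\le r_\star/6$ and $\delta\ge12/\kappa$. Take two $\delta$-cores in dimension at most $d-k$ whose covariances have trace at most $r_\star/2$. There are two distributions satisfying Assumption 1 whose eigenspaces are as far apart as the leading eigenvectors of the cores. Moreover, up to an additive $4e^{-cn\delta^2}$ in total variation:*

1. *their $k$-responses are as close as the two laws of $(\hat\lambda,\hat v,N_0)$;*
2. *their $k$ leading empirical eigenvectors, together with $\lambda_r(A_i)$, are as close as the two laws of $(\hat\lambda,\hat v)$.*

*Proof.* Put $b=1+\delta/2$ and add two blocks of new coordinates. According to a fair coin, replace each idle sample by $N(0,18I_{r-1})$ in the first block or by $N(0,6bI_{k-r})$ in the second. Unused coordinates are zero. The covariance becomes
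$$A=3I_{r-1}\oplus A_{\rm core}\oplus bI_{k-r}.$$
Thus $1\le\|A\|\le3$, $\delta_r(A)\ge\delta/4$ and $\operatorname{tr}A\le r_\star$. All mixture weights are at least $1/6$, so the subgaussian constant remains absolute.

The matrix $A_i$ is block diagonal as well. By (2), $\|A_i-A\|<\delta/8$ except with probability $2e^{-cn\delta^2}$. On this event its $k$ leading eigenpairs are, in order, those of the first block, $(\hat\lambda,\hat v)$, and those of the second block. The new blocks have Haar eigenvectors, independent of everything else. Given the core samples, the law of their eigenvalues depends only on $N_0$. ∎

### 2.2 A mirror pair of distributions

Consider the unit vectors
$$f_\pm=\Big(\sqrt{\tfrac{1+\delta}2},\ \pm\sqrt{\tfrac{1-\delta}2}\Big),\qquad f_+f_+^\top+f_-f_-^\top=\operatorname{diag}(1+\delta,1-\delta).$$
Let $y\sim N(0,1)$ and $G\sim N(0,I_D)$ be independent. Let $P_+$ be the equal mixture, on $\mathbb R^{2+D}$, of
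$$0,\qquad \sqrt3\,(yf_-,\,0),\qquad \sqrt3\,\big(\sqrt{1-\beta}\,yf_+,\ G\big).\tag{3}$$
Let $P_-$ be its image under reflection of the second coordinate.

The noise $G$ inflates the weight that the empirical eigenvector gives to $f_+$. We choose $\beta$ to cancel this inflation, so that the empirical eigenvector is balanced while the true one is tilted. A response reveals that noise is present, but says little about which of the two lines carries it.

**Proposition 1.** *Let $D\ge1$ and $\epsilon:=D/(n\delta^2)\le c$. There is a $\beta\asymp\epsilon\delta$ for which $P_\pm$ are $\delta$-cores with leading eigenvectors at distance $\asymp\epsilon$, and the two laws of $(\hat\lambda,\hat v,N_0)$ are within $C\sqrt\epsilon$ in total variation.*

### 2.3 A matching aggregator

**Algorithm 1.** Input: responses $\hat V_1,\dots,\hat V_m$.

1. Set $h=C_1(\kappa/\sqrt n+E_{\sf oracle}+E_{\sf high})$ for a large constant $C_1$.
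2. Return a minimizer $\bar V$ over $U\in\mathbb O_{d,r}$ of
$$\Delta(U)=\sup_{\|u\|=1}\Big|\frac1m\sum_{i=1}^m\tanh\frac{u^\top(\hat V_i\hat V_i^\top-UU^\top)u}{h}\Big|.$$

**Proposition 2.** *Under Assumptions 1–3, with probability at least $2/3$,*
$$\operatorname{dist}(\bar V,V)\lesssim E_{\sf oracle}+E_{\sf robust}+E_{\sf high}.$$

The algorithm does not need to know $\alpha$. We do not claim that it runs in polynomial time.

### 2.4 Proof of main theorem

The upper bound is Proposition 2. For the lower bound, set $\delta=12/\kappa$ and treat the three terms separately.

The first two follow from standard Gaussian arguments. For a unit vector $v\in\mathbb R^{\lfloor r_\star/2\rfloor}$, the centered Gaussian with covariance $2I_{r-1}\oplus(I+\delta vv^\top)$ is admissible. The Kullback–Leibler divergence between two such laws is at most $\delta^2\operatorname{dist}(v,v')^2/2$. There are $e^{cr_\star}$ unit vectors whose pairwise distances are all comparable to a given small multiple of $E_{\sf oracle}$, so Fano's inequality gives $\mathfrak M\gtrsim E_{\sf oracle}$. For two vectors at distance $cE_{\sf robust}$, Pinsker's inequality puts the laws of $n$ samples within $\alpha/20$. Lemma 1 then gives $\mathfrak M\gtrsim E_{\sf robust}$.

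For the third term, let $D=\lfloor c_1\min\{r_\star,\alpha^2n\delta^2\}\rfloor$ with $c_1$ small, and take $C_0\ge1/c_1$. If $D=0$, then $\alpha^2\lesssim E_{\sf robust}$ and there is nothing to prove. Otherwise $1/(n\delta^2)\le\epsilon\le c_1\alpha^2$. Proposition 1 and Lemma 2 give admissible distributions whose $k$-responses are within
$$C\sqrt\epsilon+4e^{-cn\delta^2}\le C'\sqrt\epsilon\le\alpha/20.$$
Lemma 1 yields $\mathfrak M\gtrsim\epsilon\asymp\min\{E_{\sf high},\alpha^2\}$. ∎

## 3 Distributed PCA with few or no failures

The mirror pair relies on failing nodes to erase a discrepancy of size $\sqrt\epsilon$. In a larger ambient dimension, the discrepancy can be made smaller than any fixed power of $1/n$.

**Proposition 3.** *For every integer $K\ge1$ there are constants $c,C>0$, depending only on $K$, with the following property. Let $C/n\le\rho\le1/C$ and $D\ge n^C$. There are two $\frac12$-cores on $\mathbb R^{2+D}$, with covariance trace at most $3+2\rho n$, whose leading eigenvectors are at least $c\rho$ apart and whose laws of $(\hat\lambda,\hat v)$ are within $Cn^{-K-1}$ in total variation.*

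The proof reduces a response to three smooth functions of a sample mean. It then changes the fourth moment responsible for the bias while holding their first $6K+12$ cumulants essentially fixed.

**Theorem 2.** *For every integer $K\ge1$ there are $c_K,C_K>0$ with the following property. Let Assumptions 1–3 hold, with $C_K\le r_\star\le n/C_K$ and $d\ge n^{C_K}$. If $\alpha+1/m\ge n^{-K}$, then*
$$\mathfrak M\ge c_K\,\frac{r_\star}{n}.$$
*This remains true if nodes send $\lambda_r(A_i)$ and $k$ leading eigenvectors, where $r\le k\le r_\star/6$.*

*Proof.* Apply Proposition 3 with $\rho=r_\star/(8n)$, followed by Lemma 2(2) with $\delta=1/2$. For large $C_K$ the responses are within $n^{-K}/20\le\varphi/20$, so Lemma 1 applies. ∎

Combining the two theorems gives the following.

**Corollary 1.** *Under the conditions of Theorem 2 with $\kappa\asymp1$, and with constants depending on $K$,*
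$$\mathfrak M\asymp\sqrt{\frac{r_\star}{mn}}+\frac{\alpha}{\sqrt n}+\frac{r_\star}{n}.$$
*In particular, when $\alpha=0$, the rate of pooled PCA is attainable if and only if $m\lesssim n/r_\star$.*

We can now say how far (1) can be improved. The factors of $r$ and the fourth-root term can be removed, the dependence on $\alpha$ can be made linear, and $\kappa^4$ can be lowered to $\kappa^2$. In the range of Theorem 1, only constants can be improved beyond that. Corollary 1 of [5] discards the terms of order $r_\star/n$. Our results show that it needs a restriction on $m$, whatever aggregator is used and even when $\alpha=0$.

## 4 Discussion

The second-order term in one-shot distributed PCA reflects information that local eigenspaces do not contain. To avoid it, a method needs different messages, further rounds, raw data at the coordinator, or stronger distributional assumptions. Our lower bounds do not apply to such methods.

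Two cases with very few failures remain open. For $\alpha\ll\kappa\sqrt{r_\star/n}$, our bounds do not determine the dependence on $\kappa$. In addition, Theorem 2 needs an ambient dimension polynomial in $n$. This suffices to limit dimension-free guarantees such as (1), but we do not know whether $d\asymp r_\star$ is enough, as it is in Theorem 1.

## A Auxiliary results

**Lemma 3 (Perturbing a chi-square).** *Let $\ell$ be the logarithm of a positive multiple of $\chi^2_N$, where $N\ge1$. Let $\psi$ be $\frac12$-Lipschitz and $T(x)=x+\psi(x)$. Then*
$$d_{\rm TV}(T(\ell),\ell)=d_{\rm TV}(\ell,T^{-1}(\ell))\lesssim\sqrt N\,\|\psi(\ell)\|_{L^2}+\mathbb E|\psi'(\ell)|.$$

*Proof.* The equality holds because $T$ is a bijection. The density $p$ of $\ell$ has score $(N-\chi_N^2)/2$, so $\int p'^2/p=N/2$. The density of $T^{-1}(\ell)$ is $(p\circ T)T'$, and
$$\int|(p\circ T)T'-p|\le\frac32\int_0^1\!\!\int|p'(x+t\psi(x))|\,|\psi(x)|\,dx\,dt+\mathbb E|\psi'(\ell)|.$$
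Substitute $y=x+t\psi(x)$. Then $dx\le2\,dy$ and $|\psi(x)|\le2|\psi(y)|$, so the inner integral is at most $4\int|p'\psi|$. Apply Cauchy–Schwarz. ∎

The next two lemmas are classical in substance [2, 10]. We prove them in the uniform form that we need. Write $\bar Z$ for the mean of $n$ independent copies of $Z$.

**Lemma 4 (Cumulants of a polynomial of a mean).** *Let $Z$ be bounded with mean $\mu$, and let $T$ be a polynomial map. Then $n^{j-1}\operatorname{cum}_j(T(\bar Z))$ is a polynomial in $1/n$, the cumulants of $Z$, and the Taylor coefficients of $T$ at $\mu$. Its value at $1/n=0$ is*

- *$T(\mu)$ if $j=1$;*
- *$\operatorname{cum}_2(\nabla T(\mu)Z)$ if $j=2$;*
- *$\operatorname{cum}_j(\nabla T(\mu)Z)$ plus terms involving only cumulants of $Z$ of order below $j$, if $j\ge3$.*

*Proof.* Expand $T$ in monomials of $\bar Z-\mu$, whose cumulant of order $b\ge2$ is $n^{1-b}\operatorname{cum}_b(Z)$. The case $j=1$ follows at once.

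For $j\ge2$, use the Leonov–Shiryaev formula [12]. It expresses the joint cumulant of $j$ monomials as a sum over those partitions of their factors that connect all $j$ monomials. Each summand is the product of the cumulants of its blocks, and singleton blocks contribute zero. Block sizes $b_1,b_2,\dots$ give the power $n^{-\sum(b_i-1)}$, and connectivity forces $\sum(b_i-1)\ge j-1$. In the case of equality, a block of size at least $j$ must be the only block, and then every monomial is linear. ∎

**Lemma 5 (From cumulants to total variation).** *Let $J=2K+4$ and $M=3J$. Let $Z,Z'\in\mathbb R^p$ have means $\mu,\mu'$, and let $F:\mathbb R^p\to\mathbb R^3$. Suppose that:*

1. *$\|Z\|,\|Z'\|\le B$;*
2. *for both $Z$ and $Z'$, the law of a sum of $n_0$ independent copies dominates $\nu/B$, where $\nu$ is a smooth, compactly supported probability density;*
3. *within distance $1/B$ of $\mu$ and of $\mu'$, the derivatives of $F$ up to order $M$ are bounded by $B$, and $\nabla F\nabla F^\top\succeq I/B$.*

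*Let $T,T'$ be the Taylor polynomials of $F$ of degree $J$ at $\mu,\mu'$. If $T(\bar Z)$ and $T'(\bar Z')$ have the same cumulants up to order $M$, then*
$$d_{\rm TV}(F(\bar Z),F(\bar Z'))=O(n^{-K-1}),$$
*with a constant depending only on $K,p,B,n_0,\nu$.*

*Proof.* All constants may depend on the listed quantities. Let $\gamma_\Sigma$ be the $N(0,\Sigma)$ density. Call a law *$\Sigma$-regular* if it is within $O(n^{-K-2})$, in total variation norm, of a signed density
$$\gamma_\Sigma(x)\Big(1+\sum_{i=1}^Jn^{-i/2}\pi_i(x)\Big),\tag{4}$$
where $\pi_i$ is a polynomial of degree at most $3i$ with $O(1)$ coefficients.

*Step 1: $U=\sqrt n(\bar Z-\mu)$ is $\operatorname{Cov}(Z)$-regular.* Hypothesis 2 gives $\operatorname{Cov}(Z)\succeq cI$. Group the summands into blocks of size $n_0$. Each block sum may be regarded as drawn from $\nu$ with probability $1/B$, independently. Discard the event, of probability $O(e^{-cn})$, that fewer than $cn$ blocks are drawn from $\nu$.

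Since $|\hat\nu(\omega)|\le(1+\|\omega\|^2)^{-c}$, the remaining measure has Fourier transform bounded by $(1+\|\xi\|^2/n)^{-c'n}$. This has superpolynomially small $L^2$ norm on $\|\xi\|>\log n$.

On $\|\xi\|\le\log n$, the transform is within $O(e^{-cn})$ of
$$\exp\big(n\log\mathbb Ee^{i\langle\xi,Z-\mu\rangle/\sqrt n}\big).$$
Taylor expansion in $n^{-1/2}$ shows that this equals the transform of a function of the form (4), up to $n^{-(J+1)/2}\operatorname{polylog}n$. Plancherel's theorem and Cauchy–Schwarz give the required $L^1$ bound on $\|x\|\le\log n$. Outside this ball both measures are superpolynomially small, by Hoeffding's inequality and Gaussian decay.

*Step 2: $W=\sqrt n(F(\bar Z)-F(\mu))$ is $\Sigma$-regular, where $\Sigma=\operatorname{Cov}(\nabla F(\mu)Z)$.* Append to $F$ orthonormal coordinates on $\ker\nabla F(\mu)$, which gives a local diffeomorphism $\Phi$. For $\|x\|=O(\log n)$, the inverse of $u\mapsto\sqrt n(\Phi(\mu+u/\sqrt n)-\Phi(\mu))$ is
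$$\nabla\Phi(\mu)^{-1}x+\sum_{i=1}^Jn^{-i/2}q_i(x),\qquad\deg q_i\le i+1,$$
up to an error $n^{-(J+1)/2}\operatorname{polylog}n$ in its value and first derivative.

Change variables in (4) and expand. At order $n^{-i/2}$, the Gaussian exponent acquires a term of degree at most $i+2\le3i$, the Jacobian has degree at most $i$, and each polynomial gains degree at most $i$. The form (4) is therefore preserved. Integrating out the appended coordinates preserves it too.

*Step 3: comparison.* By Lemma 4, equality of the first two cumulants gives $F(\mu')-F(\mu)=O(1/n)$ and $\Sigma'-\Sigma=O(1/n)$. Expanding in these two differences shows that $W'=\sqrt n(F(\bar Z')-F(\mu))$ is also $\Sigma$-regular. Hence the laws of $W$ and $W'$ differ by $\gamma_\Sigma\pi$, up to $O(n^{-K-2})$, for a polynomial $\pi$ of degree at most $M$.

On $\|U\|\le\log n$, replacing $F$ by $T$ changes $W$ by at most $n^{-J/2}\operatorname{polylog}n$, and likewise for $W'$. The two Taylor versions have identical moments up to order $M$. Truncating at radius $O(\log n)$ therefore shows that every moment of $\gamma_\Sigma\pi$ of order at most $M$ is bounded by $n^{-K-2}\operatorname{polylog}n$. The Gram matrix of these monomials under $\gamma_\Sigma$ has bounded inverse. So the coefficients of $\pi$ obey the same bound, and $\int\gamma_\Sigma|\pi|=O(n^{-K-1})$. ∎

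## B Omitted proofs

### B.1 Proof of Proposition 1

**The empirical covariance.** Draw $n$ samples from $P_+$, and let $N_0,N_-,N_+$ count the three components of (3). The events $N_\pm=0$ have probability $(2/3)^n\lesssim\epsilon$ and are absorbed in the final error. Rotate the $N_+$ samples of the last component so that their vector of $y$-values lies along the first axis. The empirical covariance becomes
$$\hat A=(s_-f_-f_-^\top\oplus W)+zz^\top,\qquad z=\big(\sqrt{(1-\beta)s_+}\,f_+,\ \sqrt\zeta\,u\big).$$
Given the counts, the following variables are independent:
$$s_\pm\sim\tfrac3n\chi^2_{N_\pm},\qquad\zeta\sim\tfrac3n\chi^2_D,\qquad u\sim\operatorname{Unif}(\mathbb S^{D-1}),\qquad W=\tfrac3n\sum_{j=1}^{N_+-1}G_jG_j^\top.$$
Their laws do not involve $\beta$.

Let $[x]$ be the point of $[1-\delta/8,1+\delta/8]$ nearest to $x$, and apply this map to $W$ spectrally. Let $\lambda(x,x')$ and $a(x,x')$ be the leading eigenvalue and unit eigenvector, with $a_1>0$, of $[x]f_+f_+^\top+[x']f_-f_-^\top$. This matrix is within $\delta/4$ of $\operatorname{diag}(1+\delta,1-\delta)$. Define
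$$R_j(x,x')=u^\top(\lambda(x,x')I-[W])^{-j}u\quad(j=1,2),\qquad q(x,x')=[x]\,\langle f_+,a(x,x')\rangle^2.$$
Then $R_j\asymp\delta^{-j}$ and $q\asymp1$. Their logarithms are $O(1/\delta)$-Lipschitz in $(x,x')$, and also in $\log x$. Set
$$\bar R_j=\mathbb ER_j(1,1),\qquad\bar q=q(1,1),\qquad\beta=3D\bar R_1/n\asymp\epsilon\delta.$$

**Separation.** The covariance of $P_+$ is $(\operatorname{diag}(1+\delta,1-\delta)-\beta f_+f_+^\top)\oplus I_D$, so $P_+$ is a $\delta$-core. The angle $\vartheta$ between its leading eigenvector and $e_1$ satisfies
$$|\tan2\vartheta|=\frac{\beta\sqrt{1-\delta^2}}{\delta(2-\beta)}\asymp\epsilon.$$
For $P_-$ the angle is $-\vartheta$.

**Concentration.** We claim that
$$\|R_j(s_+,s_-)/\bar R_j-1\|_{L^2}+\|q(s_+,s_-)/\bar q-1\|_{L^2}\lesssim\frac1{\delta\sqrt n}.\tag{5}$$
We have $\mathbb E(s_\pm-1)^2\lesssim1/n$, and $x\mapsto(1+\delta-[x])^{-j}$ is $O(\delta^{-j-1})$-Lipschitz. It therefore suffices to prove $\operatorname{Var}(u^\top g(W)u)\lesssim1/n$ for every $1$-Lipschitz $g$.

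The lower $D\times D$ block $W'$ of $\hat A$ is an average of $n$ i.i.d. matrices with mean $I$, whose nuclear norms have second moment $O(D^2)$. It differs from $W$ by at most $\zeta$ in nuclear norm. In particular, $\mathbb E\|W-I\|_F^2\lesssim D^2/n$.

Given $W$, the variance of $u^\top g(W)u$ is at most
$$2\|g(W)-g(1)I\|_F^2/D^2\le2\|W-I\|_F^2/D^2,$$
which has expectation $O(1/n)$. The conditional mean is $\operatorname{tr}g(W)/D$. The function $\operatorname{tr}g$ is $1$-Lipschitz in nuclear norm, so the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}g(W')/D)\lesssim1/n$. Replacing $W'$ by $W$ costs $O(1/n)$ in $L^2$. This proves (5).

**The leading eigenpair.** Put $\zeta^\circ=\min\{\zeta,c_0\delta^2\}$ for a small constant $c_0$. We may assume $3\epsilon\le c_0$. Define
$$\psi_1(\log x)=\log\frac{1-\zeta^\circ R_1(x,s_-)}{1-\beta}.$$
We have $|\psi_1|\le Cc_0\delta$, and $\psi_1$ has Lipschitz constant at most $C\zeta^\circ/\delta^2\le1/2$. There is thus a unique $\tilde s$ with
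$$\log\tilde s+\psi_1(\log\tilde s)=\log s_+.$$

Consider the event
$$|s_\pm-1|\le\delta/16,\qquad\|W-I\|\le\delta/8,\qquad\zeta\le c_0\delta^2.$$
It fails with probability $O(\epsilon)$, by Markov's inequality and the bound $\mathbb E\|W'-I\|^2\lesssim D/n$ from (2). On this event none of $\tilde s,s_-,W,\zeta$ is clipped. Evaluate $\lambda,a,q,R_j$ at $(\tilde s,s_-)$ and set
$$b=\frac{\sqrt{(1-\beta)s_+}\,\langle f_+,a\rangle}{1-\zeta R_1},\qquad t=b\sqrt\zeta\,(\lambda I-W)^{-1}u.$$
Then $\langle z,(a,t)\rangle=b$. Since $\tilde s=(1-\beta)s_+/(1-\zeta R_1)$, substitution gives $\hat A(a,t)=\lambda(a,t)$. Moreover $\lambda\ge1+3\delta/4>\|\hat A-zz^\top\|$, so interlacing shows that this is the leading eigenpair. Its last $D$ coordinates satisfy
$$\|t\|^2=\tau(\tilde s,s_-),\qquad\text{where}\quad\tau:=\frac{\zeta\,qR_2}{1-\zeta^\circ R_1}.$$

**Two changes of variable.** Since $\mathbb E\zeta=3D/n\le c_0\delta^2$, clipping does not increase $|\zeta-\mathbb E\zeta|$. By (5),
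$$\|\psi_1(\log s_+)\|_{L^2}\lesssim\|\zeta^\circ R_1(s_+,s_-)-\beta\|_{L^2}\lesssim\frac{\sqrt D}{n\delta}+\frac{D}{n\delta}\cdot\frac1{\delta\sqrt n}\lesssim\sqrt{\frac\epsilon n}.\tag{6}$$
Condition on the counts and on $s_-,\zeta,u,W$. Apply Lemma 3 to $\log s_+$ and average. This shows that replacing $\tilde s$ by $s_+$, jointly with the conditioning variables, costs $O(\sqrt\epsilon+\mathbb E\zeta/\delta^2)=O(\sqrt\epsilon)$ in total variation.

Next let $c_\ast=\bar q\bar R_2/(1-\beta)$, and evaluate all functions at $(s_+,s_-)$. Then $\log(\tau/c_\ast)=\log\zeta+\psi_2(\log\zeta)$, where
$$\psi_2(\log\zeta)=\log\frac{qR_2}{\bar q\bar R_2}-\log\frac{1-\zeta^\circ R_1}{1-\beta}.$$
The function $\psi_2$ is $\frac12$-Lipschitz, and $\mathbb E|\psi_2'(\log\zeta)|\lesssim\mathbb E\zeta/\delta\lesssim\epsilon$. By (5) and (6), $\sqrt D\,\|\psi_2(\log\zeta)\|_{L^2}\lesssim\sqrt\epsilon$. Condition on every variable except $\zeta$ and apply Lemma 3 again. Replacing $\tau$ by $c_\ast\zeta$ costs another $O(\sqrt\epsilon)$.

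**Conclusion.** The law of $(N_0,\hat\lambda,a,\|t\|^2)$ is therefore within $O(\sqrt\epsilon)$ of that of
$$\big(N_0,\ \lambda(s_+,s_-),\ a(s_+,s_-),\ c_\ast\zeta\big).$$
Exchanging $s_+$ and $s_-$ preserves the joint law of $(N_0,s_+,s_-,\zeta)$, fixes $\lambda$, and reflects $a$. The displayed law is thus invariant under reflection, so it approximates the law under $P_-$ equally well. Finally, both distributions are invariant under rotations of the last $D$ coordinates. Given the four statistics, $t/\|t\|$ is uniform in both cases. ∎

### B.2 Proof of Proposition 2

**Linearization.** Write $\delta=\delta_r(A)$ and $E_i=A_i-A$, using the uncorrupted data of all $m$ nodes. Let $x_0$ be the midpoint of the eigengap and $G_t=(A-(x_0+\mathrm it)I)^{-1}$. Then $\|G_t\|^2\le(\delta^2/4+t^2)^{-1}$ and
$$VV^\top=\tfrac12I+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}G_t\,dt.$$
Define $\mathcal L(E)=-\frac1{2\pi}\int G_tEG_t\,dt$, so that $\|\mathcal L(E)\|\le\|E\|/\delta$. We have
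$$\|V_iV_i^\top-VV^\top-\mathcal L(E_i)\|\lesssim\|E_i\|^2/\delta^2.$$
For $\|E_i\|\le\delta/4$ this follows by applying the resolvent identity twice. Otherwise it follows because the left side is at most $1+\|E_i\|/\delta$.

For a unit vector $u$, put
$$y_i(u)=u^\top(V_iV_i^\top-VV^\top)u/h,\qquad\ell_i(u)=u^\top\mathcal L(E_i)u/h.$$
Let $g$ be $\tanh$ or $|\tanh|$. Symmetrization, contraction, desymmetrization and (2) give
$$\mathbb E\sup_u\Big|\frac1m\sum_ig(y_i(u))-\mathbb Eg(\ell_1(u))\Big|\lesssim\frac{\mathbb E\|E_1\|^2}{h\delta^2}+\frac{\mathbb E\|\frac1m\sum_iE_i\|}{h\delta}\lesssim\frac{E_{\sf high}+E_{\sf oracle}}h.$$

By Assumption 1, the variable $u^\top\mathcal L(XX^\top)u=-\frac1{2\pi}\int(X^\top G_tu)^2dt$ has $L^3$ norm $O(\kappa)$. Hence $\mathbb E|\tanh\ell_1(u)|\lesssim\kappa/(h\sqrt n)$. Since $\tanh$ is odd with bounded third derivative, Lindeberg replacement by centered Gaussians gives
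$$|\mathbb E\tanh\ell_1(u)|\lesssim n\Big(\frac\kappa{nh}\Big)^3\le\frac{\kappa}{nh}\le\frac{E_{\sf high}}h.$$
For large $C_1$, Markov's inequality now shows that with probability at least $2/3$,
$$\sup_u\frac1m\sum_i|\tanh y_i(u)|\le\frac1{40},\qquad\Delta(V)\le2\alpha+C\,\frac{E_{\sf oracle}+E_{\sf high}}h.\tag{7}$$

**From the objective to the error.** Let $e=\operatorname{dist}(\bar V,V)$, and choose a unit $u$ with $|u^\top(\bar V\bar V^\top-VV^\top)u|=e$. By (7), at least $0.7m$ nodes are honest and have $|y_i(u)|\le1$. Also $\Delta(V)\le\alpha+1/40\le0.275$.

If $e\ge3h$, then $\Delta(\bar V)\ge0.7\tanh2-0.3>0.37$, which contradicts minimality. So $e<3h$. Passing from $V$ to $\bar V$ moves all $m$ summands at $u$ in the same direction, and moves at least $0.7m$ of them by at least $\tanh'(4)\,e/h$. Therefore
$$e/h\lesssim\Delta(V)+\Delta(\bar V)\le2\Delta(V),$$
and (7) completes the proof. ∎

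### B.3 Proof of Proposition 3

Constants in this proof may depend on $K$. Let $J=2K+4$ and $M=3J$.

**A family of cores.** Fix distinct $w_0,\dots,w_M\in[1,2]$. Under the base law, $(Y,w)=(0,0)$ with probability $1/3$. Otherwise $w$ is uniform on $\{w_l\}$, and $Y\in\mathbb R^2$ is independent of $w$ with a fixed smooth, compactly supported density that is even in each coordinate. Scale it so that $\mathbb EYY^\top=\operatorname{diag}(3/2,1/2)$ overall. Define
$$Z=\big(YY^\top\mathbf 1\{w=w_l\}\big)_{l=0}^M\in\mathbb R^{3(M+1)}.$$

Let $\mathcal G$ be the finite-dimensional space of functions on the non-idle part that have mean zero there and are polynomials in $Z$ of degree at most $M$. For $g\in\mathcal G$ with $\|g\|_\infty\le1/20$, reweight the non-idle part by $1+g$, and write $\mu_g=\mathbb E_gZ$. With $G\sim N(0,I_D)$ independent of $(Y,w)$, let $P_g$ be the law of
$$X=\big(Y,\ \sqrt{\rho nw/D}\;G\big).$$
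The law of $X$ is symmetric, $Y$ is bounded and well conditioned, and $w\in[1,2]$ on non-idle samples. So $P_g$ is a $\frac12$-core, with a subgaussian constant independent of $K$. Its covariance has trace at most $3+2\rho n$.

**Three statistics.** Write $\hat v\propto(1,\theta,t)$ with $t\in\mathbb R^D$, and put $\tau=\|t\|^2/\rho$. By rotation invariance, it suffices to compare the laws of $(\hat\lambda,\theta,\tau)$.

Stack the samples of $Y$ and $G$ as the rows of $\mathbf Y$ and $\mathbf G$. Let $\Omega$ be the diagonal matrix of their $w$-values, and let $\Gamma=\mathbf G\mathbf G^\top/D$. The normalized Gram matrix of the data is
$$\mathbf Y\mathbf Y^\top/n+\rho\,\Omega^{1/2}\Gamma\Omega^{1/2}.\tag{8}$$
Scale its leading eigenvector $x$ so that $\mathbf Y^\top x/\sqrt n=a:=(1,\theta)$. Then $\tau=x^\top\Omega^{1/2}\Gamma\Omega^{1/2}x$. This defines a map $(\hat\lambda,\theta,\tau)=H(\mathbf Y,\Omega,\Gamma)$.

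We first replace $\Gamma$ by $I$. With $\bar Z=(S_l)_l$, the eigenvector equation then gives
$$a=\sum_l\frac{S_la}{\lambda-\rho w_l},\qquad\tau=\sum_l\frac{w_l\,a^\top S_la}{(\lambda-\rho w_l)^2}.\tag{9}$$
At $\rho=0$ and $\bar Z=\mu_0$, the first equation describes the simple eigenpair $(3/2,e_1)$ of $\sum_lS_l$. By the implicit function theorem, (9) has a locally unique solution $(\lambda,\theta,\tau)=F_\rho(\bar Z)$, smooth in $(\rho,\bar Z)$ near $(0,\mu_0)$. The second term of (8) has norm $O(\rho)$, so this solution is the leading eigenpair. Thus $H(\mathbf Y,\Omega,I)=F_\rho(\bar Z)$ for $\bar Z$ in a fixed neighborhood of $\mu_0$. Extend $F_\rho$ arbitrarily outside it.

Differentiating (9) at $(0,\mu_0)$ gives, for a constant $c'$,
$$\nabla F_0(\mu_0)Z=\big(Y_1^2,\ Y_1Y_2,\ \tfrac49wY_1^2-c'Y_1^2\big).\tag{10}$$
In particular, $\nabla F_0(\mu_0)$ has rank three.

**Matching cumulants.** Let $T_{g,\rho}$ be the Taylor polynomial of $F_\rho$ of degree $J$ at $\mu_g$. Let $\Psi(g,\rho,1/n)$ list the distinct entries of
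$$n^{j-1}\operatorname{cum}_j\big(T_{g,\rho}(\bar Z)\big),\qquad 1\le j\le M,$$
computed under $P_g$, followed by the single number $\mathbb E_g[wY_1Y_2]$. By Lemma 4, $\Psi$ extends smoothly to a neighborhood of $(0,0,0)$.

We claim that $\partial_g\Psi(0,0,0)$ is surjective. Otherwise, some nontrivial linear combination of the coordinates of $\Psi$ has zero derivative. Let $j$ be the highest cumulant order occurring in it, counting the last coordinate as order one. By Lemma 4, this derivative has the form $g\mapsto\mathbb E_0[g\,\pi(Z)]$ for a polynomial $\pi$ of degree at most $j$. Taking $g$ to be the centered version of $\pi(Z)$ shows that $\pi(Z)$ is constant on the non-idle part. For each $w=w_l$, it is therefore constant as a polynomial in $Y$.

- If $j=1$, this contradicts the linear independence of $Y_1^2$, $Y_1Y_2$, $wY_1^2$ and $wY_1Y_2$.
- If $j\ge2$, Lemma 4 and (10) show that the part of $\pi(Z)$ of degree $2j$ in $Y$ is $Q(Y_1^2,Y_1Y_2,wY_1^2)$, for a nonzero homogeneous polynomial $Q$ of degree $j$. So $Q(1,y,w_l)=0$ for all $y$ and for $M+1>j$ values $w_l$. This forces $Q=0$, a contradiction.

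The claim follows. By the implicit function theorem, we can fix a small $s_0>0$ such that, for all sufficiently small $\rho$ and $1/n$, there is a $g$ with
$$\Psi(g,\rho,1/n)=\Psi(0,\rho,1/n)+(0,\dots,0,s_0).\tag{11}$$
Choosing $s_0$ small keeps $g$ in any prescribed neighborhood of zero. Our two cores are $P_0$ and $P_g$.

We now check the hypotheses of Lemma 5. The first and third hold uniformly for small $g$ and $\rho$. For the second, take $n_0=2(M+1)$ and consider the event that each $w_l$ occurs twice. The map $(y,y')\mapsto yy^\top+y'y'^\top$ is a submersion at linearly independent $y,y'$. Since $1+g\ge1/2$, the law of the sum dominates a fixed multiple of Lebesgue measure on a fixed ball. By (11) and Lemma 5, the two laws of $F_\rho(\bar Z)$ are within $O(n^{-K-1})$. By Hoeffding's inequality, so are the two laws of $H(\mathbf Y,\Omega,I)$.

**Separation.** The leading eigenvector of $P_0$ is $e_1$, and the $\theta$-coordinate of $F_\rho(\mu_0)$ vanishes by symmetry. The first-order equations in (11), with Lemma 4, show that the $\theta$-coordinate of $F_\rho(\mu_g)$ is $O(1/n)$. Evaluate the first equation of (9) at $\mu_g$, multiply by $\lambda$, and take its second coordinate:
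$$\mathbb E_g[Y_1Y_2]+\frac\rho\lambda\,\mathbb E_g[wY_1Y_2]=O(1/n+\rho^2).$$
Here $\mathbb E_g[wY_1Y_2]=s_0$ and $\lambda\le2$. For $C/n\le\rho\le1/C$ with $C$ large, it follows that $|\mathbb E_g[Y_1Y_2]|\ge s_0\rho/4$. The leading eigenvector of $P_g$ is that of $\mathbb E_gYY^\top$, so its distance from $e_1$ is at least $c\rho$.

**Restoring $\Gamma$.** It remains to compare $H(\mathbf Y,\Omega,\Gamma)$ with $H(\mathbf Y,\Omega,I)$ under either core. Condition on $\Omega$ and $\Gamma$. The non-idle rows of $\mathbf Y$ have a smooth, compactly supported product density.

Multiply this density by a smooth cutoff in $\bar Z$, supported near $\mu_0$ and equal to one on a fixed neighborhood of $\mu_0$ and $\mu_g$. Call the result $q$. The cutoff removes expected mass $O(e^{-cn})$, and $\int\|\nabla q\|\le n^{O(1)}$.

Put $H_s=H(\cdot,\Omega,I+s(\Gamma-I))$ for $s\in[0,1]$, and suppose that $\|\Gamma-I\|\le n^{-C_2}$ for a large constant $C_2$. On the support of $q$, the matrix (8) has a leading eigengap of at least $1/2$, and the normalization of $x$ is nondegenerate. So the first two derivatives of $H$ in $(\mathbf Y,\Gamma)$ are at most $n^{O(1)}$.

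On the same set every $S_l\succeq cI$. Moving each row $Y$ of class $l$ with velocity $\frac12B_lS_l^{-1}Y$ moves $S_l$ with any prescribed symmetric velocity $B_l$. Together with (10), this shows that $\nabla H_0$ has a right inverse of norm $O(\sqrt n)$. For large $C_2$ the same holds for every $\nabla H_s$. Hence the vector field $\xi_s=(\nabla H_s)^\dagger\partial_sH_s$ satisfies
$$\nabla H_s\,\xi_s=\partial_sH_s,\qquad\|\xi_s\|+|\operatorname{div}\xi_s|\le n^{O(1)}\|\Gamma-I\|.$$
For smooth $\phi$ with $|\phi|\le1$, integration by parts gives
$$\Big|\frac d{ds}\int\phi(H_s)\,q\Big|=\Big|\int\phi(H_s)\operatorname{div}(q\xi_s)\Big|\le n^{O(1)}\|\Gamma-I\|.$$

So the images of $q$ under $H_0$ and $H_1$ are within $n^{O(1)}\|\Gamma-I\|$ in total variation. A bound of this form holds trivially when $\|\Gamma-I\|>n^{-C_2}$. Since $\mathbb E\|\Gamma-I\|\le n\sqrt{2/D}$, restoring $\Gamma$ costs
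$$n^{O(1)}D^{-1/2}+O(e^{-cn})=O(n^{-K-1})$$
once $D\ge n^C$. ∎
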